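\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathcal W}

\title[Treatment effects without exogenous variation]{Generic Identification of Treatment Effects without Exogenous Variation when Heterogeneity and Selection are Finite Dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Control variable methods can cope with limited exogenous variation when either the treatment or the control enters the outcome regression through known functions. We show that restrictions on higher moments can replace both the known functions and the exogenous variation. The outcome is a combination of $J\ge2$ unknown functions of the treatment with random coefficients. The conditional moments of the coefficients are combinations of $K$ unknown functions of the control, as when the confounder has $K$ latent classes. Suppose an unconditional second moment matrix of monomials in these functions is nonsingular. Then, for almost every value of the moment parameters, $J+K$ conditional moments of the outcome identify average treatment effects among all such models of no greater total dimension. No instrument is needed, and in that case the number $J+K$ cannot be lowered if $K\ge2$. If the restrictions hold at every order and the coefficients have exponential tails, the joint distribution of potential outcomes is identified. A second result covers polynomial responses, within a class of models with generic moment parameters, under a weakening of conditional nonsingularity. With $2(J+K)-1$ moments, nonsingularity, generic parameters and compact parameter sets, a minimum distance estimator of average effects inherits the rate of the moment regressions, up to a root-$n$ term.
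\end{abstract}

\maketitle

{\small\textsc{Keywords:} Identification; Treatment effects; Heterogeneous coefficients; Control variable; Latent classes; Higher moments; Discrete instruments.}

\section{Introduction}

Individuals differ in the level, slope and curvature of their response to a treatment, and they choose the treatment with some knowledge of these differences. A control variable can remove the resulting bias. Without further restrictions, however, average effects are identified only if the control has the same support at every treatment value (Imbens and Newey, 2009). A discrete instrument cannot deliver this for a continuous treatment.

Point identification can be restored by restricting the model. Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) take heterogeneity to be scalar. Florens et al.\ (2008) and Masten and Torgovitsky (2016) let several random coefficients multiply known functions of the treatment. Newey and Stouli (2018) give a general form of the second approach, in which the regression of the outcome on the treatment $X$ and the control $V$ is $p(X)'q(V)$. They assume that one of $p$ and $q$ is known, and that its second moment matrix is nonsingular given the argument of the other. This leaves two requirements. The researcher must know a functional form. And, in a triangular model, conditional nonsingularity needs as many instrument values as there are known functions.

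In this paper we ask whether finite dimensionality alone can do the work of both requirements. We take potential outcomes to be $Y(x)=p(x)'\beta$, with $J\ge2$ random coefficients, and we take the conditional moments of $\beta$ to be linear in $K$ functions $q(V)$. Neither $p$ nor $q$ is known. The leading case is a confounder with $K$ latent classes, with an unrestricted distribution of $\beta$ in each class and no model for the choice of treatment. We thus impose both structures of Newey and Stouli (2018), and on higher moments as well as means, so our assumptions and theirs are not nested.

The source of identification is a difference in degree. The $\ell$th conditional moment of the outcome has degree $\ell$ in $p(X)$, but it is linear in $q(V)$ whatever $\ell$ is. This separates treatment from selection even when $V$ is a function of $X$, so that the treatment has no variation at all given the control.

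Our first and main contribution is an order condition on moments in place of one on instrument values. Suppose that an unconditional second moment matrix of monomials in $p(X)$ and $q(V)$ is nonsingular. Then, for almost every value of the moment parameters, $J+K$ conditional moments identify $p$ and $q$ up to a change of basis, and hence identify average treatment effects. The comparison is with all models of no greater total dimension, generic or not. Without an instrument, and with $K\ge2$, one moment fewer fails on an open set of parameters. When the restrictions hold at all orders and $\beta$ has exponential tails, the joint distribution of potential outcomes is also identified.

Second, we treat models such as polynomial responses, where algebraic relations among the components of $p$ make that matrix singular. With $2(J+K)-1$ moments, average effects are identified within a class of models that satisfy explicit generic conditions and a weakened form of conditional nonsingularity. Third, in triangular models with analytic $p$ and $q$ that are each free of such relations, our nonsingularity condition holds for an open and dense set of first stages, however few values the instrument takes. Fourth, the identification is stable. Under nonsingularity, with $2(J+K)-1$ moments, generic parameters and compact parameter sets, the error in estimated average effects is at most proportional to the error in the moment regressions, plus a root-$n$ term.

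Several ingredients have precedents. Higher moments identify constant coefficient linear models without instruments in Reiers\o l (1950) and Lewbel, Schennach and Zhang (2024). Moments of random coefficients on known regressors are studied by Beran and Hall (1992) and, in panels, by Botosaru and Powell (2026), who also let these moments vary with known functions. Newey and Stouli (2021) use unconditional nonsingularity when both $p$ and $q$ are known. The idea of recovering unknown projection directions from moments comes from tomography (Goncharov, 1988; Basu and Bresler, 2000). There a single distribution is projected, which corresponds to $K=1$ and no endogeneity.

Latent classes are a standard model of confounding (Heckman and Singer, 1984; Mroz, 1999), and their nonparametric identification commonly relies on extra measurements, as in Saha, Bates and Shah (2026). The closest result that uses one outcome and no exclusion restriction is that of Kitamura and Laage (2018). They allow class probabilities to depend on the regressor, which shifts the location of the outcome within each class. Here effects are heterogeneous within each class, and finitely many moments suffice. Location models form a null set of our parameters, so neither result contains the other.

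Section 2 sets out the model and Section 3 states the main results. Section 4 discusses nonsingularity and polynomial responses. Sections 5 and 6 cover triangular models and estimation, and Section 7 concludes. The Appendix contains the proofs.

\section{Modeling framework}

\subsection{Unknown functions of $X$ and $V$}

The distribution of $(Y,X,V)$ is known, where $Y$ is scalar and $X$ and $V$ take values in arbitrary measurable spaces. We allow $V=X$, and $V=(X,Z)$ for an instrument $Z$. Potential and realized outcomes are
\begin{equation}
Y(x)=p(x)'\beta,\qquad Y=Y(X),
\end{equation}
where $\beta$ is a random $J$-vector, $J\ge2$, and $p$ is an unknown measurable function. For a multi-index $\alpha$, write $\beta^\alpha=\prod_j\beta_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$.

\begin{ass}[order $L$]\label{a1}
$p(X)\ne0$ with probability one and $E\|\beta\|^L<\infty$. There are a bounded $K$-vector of functions $q(V)$, with $q_1=1$, and vectors $\omega_\alpha\in\R^K$ such that
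\[
E[\beta^\alpha\mid X,V]=\omega_\alpha'q(V),\qquad 1\le|\alpha|\le L .
\]
\end{ass}

We collect the vectors $\omega_\alpha$ in a finite array $\Omega$, the moment parameters. All of $p$, $q$ and $\Omega$ are unknown.

\begin{example}[latent classes]\label{e1}
Let $U\in\{1,\dots,K\}$ be unobserved, and let $\beta$ be independent of $(X,V)$ given $U$. Suppose $V$ includes $X$, or that $U$ is independent of $X$ given $V$. The moment restriction in Assumption \ref{a1} then holds at every order for which moments exist, with $q_k(V)=\Pr(U=k\mid V)$ for $k\ge2$. The array $\Omega$ is an invertible linear function of the class moments $E[\beta^\alpha\mid U=k]$. These range over a convex set that lies in no hyperplane. So the feasible values of $\Omega$ have nonempty interior, and a statement about almost every $\Omega$ is a statement about almost every choice of class moments.
\end{example}

\subsection{Control regressions and the average structural function}

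For a $J$-vector $t$ and a $K$-vector $c$, define
\[
P_\ell(t)=\sum_{|\alpha|=\ell}\binom{\ell}{\alpha}t^\alpha\omega_\alpha,\qquad \varphi_\ell(t,c)=P_\ell(t)'c,
\]
with $P_0=e_1$, the first unit vector. Thus $\varphi_0(t,c)=c_1$, and $\varphi_\ell$ is homogeneous of degree $\ell$ in $t$ and linear in $c$. Assumption \ref{a1} gives
\begin{equation}\label{crf}
E[Y^\ell\mid X,V]=\varphi_\ell(p(X),q(V)),\qquad 0\le\ell\le L .
\end{equation}
The average structural function (ASF) of Blundell and Powell (2003) is
\begin{equation}\label{asf}
\mu(x)\equiv E[Y(x)]=\varphi_1(p(x),E[q(V)]).
\end{equation}

An \emph{alternative model} is another triple $(\bar p,\bar q,\bar\Omega)$ satisfying Assumption \ref{a1}, with dimensions $\bar J,\bar K\ge1$ and the same distribution of $(X,V)$. Bars mark the objects that belong to it. It \emph{matches $L$ moments} if it gives the same regressions \eqref{crf} with probability one. Statements about almost every $x$ refer to the distribution of $X$.

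\section{Identification}

Let $w_r(X,V)$ list the products of a monomial of degree $r$ in $p(X)/\|p(X)\|$ and a monomial of degree $r$ in $q(V)$, each product appearing once.

\begin{ass}[degree $r$]\label{a2}
$E[w_r(X,V)w_r(X,V)']$ is nonsingular.
\end{ass}

This condition is unconditional, and it can hold when $V=X$. We discuss it in Section 4. When enough moments are available, the generic condition on $\Omega$ can also be stated explicitly. It involves complex arguments, and primes always denote transposition without conjugation.

\begin{defn}
The array $\Omega$ is \emph{regular} if $L\ge2(J+K)-1$ and, on the set of nonzero $t\in\C^J$ and nonzero $c\in\C^K$:
\begin{enumerate}
\item[(a)] at most $J+K-2$ of $\varphi_0,\dots,\varphi_L$ vanish at any point;
\item[(b)] $(\varphi_1,\dots,\varphi_L)$ is one-to-one on the subset where $c_1=1$;
\item[(c)] the Jacobian of $(\varphi_0,\dots,\varphi_L)$ has rank $J+K$ at every point.
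\end{enumerate}
\end{defn}

For $L\ge2(J+K)-1$, every $\Omega$ outside the zero set of a nonzero polynomial is regular (Lemma \ref{l1} in the Appendix). Our main result is the following.

\begin{thm}\label{t1}
Let $L\ge J+K$. Fix a distribution of $(X,V)$ and functions $p$ and $q$ that satisfy Assumption \ref{a2} with $r=(L+1)^{J+K}$. There is a Lebesgue null set of arrays, containing no regular array, with the following property. Suppose Assumption \ref{a1} holds with $\Omega$ outside this set. Then every alternative model with $\bar J+\bar K\le J+K$ that matches $L$ moments has $\bar J=J$ and $\bar K=K$, and
\begin{equation}\label{equiv}
p(X)=A\bar p(X),\quad q(V)=B\bar q(V),\quad \bar\varphi_\ell(t,c)=\varphi_\ell(At,Bc)\quad(0\le\ell\le L),
\end{equation}
with probability one, for constant invertible matrices $A$ and $B$. In particular, $\bar\mu(x)=\mu(x)$ for almost every $x$.
\end{thm}

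The alternative model need not be generic or satisfy Assumption \ref{a2}. No smoothness of $p$ or $q$ is used. The dimensions need not be known, in the sense that the true model is the unique one with the smallest $J+K$, up to a change of basis.

Because $\varphi_\ell(\cdot,q(V))$ determines all conditional moments of $\beta$ of order $\ell$, Theorem \ref{t1} also identifies $E[Y(x_1)\cdots Y(x_\ell)\mid X,V]$ for $\ell\le L$. This includes the variance of the individual effect $Y(x_1)-Y(x_2)$. With all moments we obtain its distribution.

\begin{cor}\label{c1}
Suppose Assumption \ref{a1} holds at every order, Assumption \ref{a2} holds at every degree, and $E[e^{\delta\|\beta\|}]<\infty$ for some $\delta>0$. Suppose the moment parameters up to order $L=J+K$ lie outside the null set in Theorem \ref{t1}. Consider any alternative model with $\bar J+\bar K\le J+K$ that satisfies Assumption \ref{a1} at every order and gives the same distribution of $(Y,X,V)$. It gives the same joint distribution of $(Y(x_1),\dots,Y(x_m))$ conditional on $(X,V)$, for all $m$ and all $x_1,\dots,x_m$ in a set of probability one.
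\end{cor}

Thus quantile effects and the share of individuals who gain from a change in treatment are identified, with no rank invariance assumption.

The model has $J+K-1$ unknown functions, since $q_1=1$. Theorem \ref{t1} says that one more moment than this is enough. The extra moment is needed.

\begin{thm}\label{t2}
Let $J,K\ge2$ and $V=X$. There are a distribution of $X$, functions $p$ and $q$ satisfying Assumption \ref{a2} at every degree, and a nonempty open set of arrays $\Omega$ of order $J+K$, with the following property. Each such $\Omega$ arises from a latent class model, and another latent class model with the same dimensions matches its first $J+K-1$ moments but has $\Pr(\bar\mu(X)\ne\mu(X))>0$.
\end{thm}

The null set in Theorem \ref{t1} cannot be removed either, even with all moments.

\begin{example}
Let $V=X$ be uniform on $[0,1]$ and $p(x)=(1,x)'$. Let $f$ be the standard normal density on $\R^2$. Let $\psi$ be smooth and compactly supported, with small derivatives and $\int\psi=s\ne0$. Consider two densities for $\beta$ given $X=x$,
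\[
f+e^x\,\partial_2\psi\qquad\text{and}\qquad f+xe^x\,\partial_1\psi .
\]
Both models have $K=2$ and satisfy Assumptions \ref{a1} and \ref{a2} at every order and degree. Their Fourier transforms agree on multiples of $(1,x)$, so they give the same distribution of $(Y,X)$. Their ASFs are $-sE[e^X]x$ and $-sE[Xe^X]$. The treatment has an average effect in the first model and none in the second. Condition (a) fails because, in each model, one coefficient is independent of the treatment.
\end{example}

Our results therefore concern models in which heterogeneity and selection are present in all directions. They are silent about special cases such as constant slopes.

\begin{rem}
The model is testable. If Assumption \ref{a1} holds with $J+K\le L$, the first $L$ conditional moments satisfy a nonzero polynomial equation of degree at most $(L+1)^{L-1}$, by fact (F1) in the Appendix. So the second moment matrix of their monomials up to that degree is singular. This restriction involves observable regressions only.
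\end{rem}

\section{Discussion of nonsingularity}

\subsection{Unconditional nonsingularity}

For $r=1$, Assumption \ref{a2} is linear independence of the components of $p(X)\otimes q(V)$. This is the condition in Newey and Stouli (2021) when both vectors are known. We require it for higher powers. It says that the support of $(p(X),q(V))$ lies in the zero set of no nonzero polynomial that is homogeneous of degree $r$ in each vector. A single curve can have this property. The degree in Theorem \ref{t1} is large, and we have not tried to minimize it.

\begin{example}\label{e3}
In Example \ref{e1}, let $V=X$ and let $X$ given $U=k$ be $N(\lambda_k,1)$, with every class having positive probability. The class probabilities given $X=x$ are proportional to positive multiples of $e^{\lambda_kx}$. Let $p(x)=(1,x)'$, and let $\lambda_2-\lambda_1,\dots,\lambda_K-\lambda_1$ be linearly independent over the rationals. Assumption \ref{a2} then holds at every degree, because the functions $x^ie^{\lambda x}$ with distinct $(i,\lambda)$ are linearly independent.
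\end{example}

The treatment can also be discrete. If $V=X$ takes finitely many values, at least $\dim w_r$ of them, then Assumption \ref{a2} holds for almost every assignment of values to $p$ and $q$.

\subsection{Polynomial responses and conditional nonsingularity}

Assumption \ref{a2} fails for $r\ge2$ when $p(x)=(1,x,x^2)'$, since $p_1p_3=p_2^2$. The next condition allows relations within $p$ and within $q$, and restricts only relations between them. A map is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

\begin{ass}\label{a3}
(i) A homogeneous polynomial that vanishes at $p(X)$ with positive probability vanishes there with probability one. (ii) For each semialgebraic $f:\R^J\to\R^K$, with probability one,
\[
f(p(X))\ne0\quad\Longrightarrow\quad f(p(X))'E[q(V)q(V)'\mid X]f(p(X))>0 .
\]
\end{ass}

Part (i) holds if $X$ has a density on a connected open set where $p$ is real analytic. Part (ii) holds if $E[q(V)q(V)'\mid X]$ is nonsingular with probability one, which is the condition of Newey and Stouli (2018) for known $q$. It is weaker, because it excludes only null vectors that are semialgebraic in $p(X)$.

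For instance, Assumption \ref{a3} holds in Example \ref{e3} with any polynomial $p$ and any distinct $\lambda_k$, although the conditional second moment matrix has rank one. The reason is that $f(p(x))$ is piecewise analytic and algebraic, and exponentials with distinct exponents are linearly independent over algebraic functions.

\begin{thm}\label{t3}
Suppose two models, of possibly different dimensions, both satisfy Assumption \ref{a1} at order $L$ and Assumption \ref{a3}, and both have regular moment parameters. If they match $L$ moments, then $\bar K=K$ and $q(V)=B\bar q(V)$ with probability one for a constant invertible $B$. For almost every $x$, they give the same $E[Y(x)^\ell\mid X,V]$ for $\ell\le L$, and hence the same ASF.

If in addition both satisfy Assumption \ref{a1} at every order, match all moments, and $E[e^{\delta\|\beta\|}]<\infty$ for some $\delta>0$, then they give the same distribution of $Y(x)$ conditional on $(X,V)$ for almost every $x$.
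\end{thm}

Unlike Theorem \ref{t1}, this result imposes its conditions on the alternative model too, and it concerns one potential outcome at a time.

\section{Identification in triangular models}

Let $X=h(Z,\eta)$, with $h$ strictly increasing in a continuously distributed scalar $\eta$, and let $(\beta,\eta)$ be independent of $Z$. Then $\beta$ is independent of $(X,Z)$ given $V=F_{X|Z}(X\mid Z)$ (Imbens and Newey, 2009). The moment restriction in Assumption \ref{a1} involves only the distribution of $(\beta,V)$, so $p$, $q$ and $\Omega$ can be held fixed as the first stage varies.

Let $Z$ have finite support $\mathcal Z$. By a \emph{first stage} we mean a collection of continuous, strictly increasing distribution functions $F_{X|Z}(\cdot\mid z)$, $z\in\mathcal Z$, from $[0,1]$ onto $[0,1]$. We use the uniform distance between first stages.

\begin{thm}\label{t4}
Let $p$ and $q$ be real analytic on $(0,1)$, with $p$ nowhere zero and $q$ bounded. Suppose the monomials of degree $r$ in $p$ are linearly independent functions, and so are those in $q$. Then, for any $|\mathcal Z|\ge1$, Assumption \ref{a2} holds at degree $r$ for an open and dense set of first stages.
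\end{thm}

For example, let $Y=\beta_1+\beta_2\tau(X)$, with two latent classes. The conditions on monomials hold whenever $\tau$ and the class probability are nonconstant and analytic. For a generic first stage and generic class moments, four conditional moments then identify the ASF, with both functions unknown.

Newey and Stouli (2018, Theorem 9) show that the ASF is not identified if $|\mathcal Z|<J$ and $E[p(X)p(X)']$ is nonsingular, even with $p$ known. Their argument shifts $E[\beta\mid V]$ along null vectors of $E[p(X)p(X)'\mid V]$. Under the conditions of Theorem \ref{t1}, a shift that changes the ASF cannot keep the first $L$ conditional moments of $\beta$ in the span of $K$ functions while matching the data.

\section{Estimation}

Let $J$ and $K$ be given. Write $\theta=(t,u)\in\R^J\times\R^{K-1}$, and
\[
\Phi_\Omega(\theta)=\big(\varphi_\ell(t,(1,u')')\big)_{\ell=1}^L,\qquad \theta(X,V)=(p(X),q_2(V),\dots,q_K(V)).
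\]
In an i.i.d.\ sample of size $n$, let $m_i=\Phi_\Omega(\theta(X_i,V_i))$ be the vector of conditional moments at observation $i$. Let $\hat m_i$ be any estimate of it, and put $\delta_n^2=n^{-1}\sum_i\|\hat m_i-m_i\|^2$.

Fix a compact set $\mathcal O$ of arrays and a compact set $\Theta\subset\{\theta:t\ne0\}$. Let $\hat\Omega\in\mathcal O$ and $\hat\theta_i=(\hat t_i,\hat u_i)\in\Theta$ minimize $\sum_i\|\hat m_i-\Phi_{\hat\Omega}(\hat\theta_i)\|^2$. The sample analog of \eqref{asf} at $X_i$ is
\[
\hat\mu_i=\hat\varphi_1\Big(\hat t_i,\ n^{-1}\textstyle\sum_{j=1}^n(1,\hat u_j')'\Big).
\]
Any measurable minimizer can be used, and no normalization of the bases is needed.

\begin{thm}\label{t5}
Suppose Assumption \ref{a1} holds with a regular $\Omega\in\mathcal O$, Assumption \ref{a2} holds with $r=(L+1)^{J+K}$, and $\theta(X,V)\in\Theta$ with probability one. Then
\[
n^{-1}\sum_{i=1}^n\{\hat\mu_i-\mu(X_i)\}^2=O_p(\delta_n^2+n^{-1}).
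\]
\end{thm}

The passage from regressions to treatment effects is therefore not an ill-posed problem. In the triangular model $E[Y^\ell\mid X,V]=E[Y^\ell\mid X,Z]$, so $V$ need not be estimated, and $\delta_n$ is the error of univariate regressions within instrument cells. The rate holds at each regular $\Omega$. We do not claim that it is uniform near the exceptional set, and the constant may be large.

\section{Conclusion}

When heterogeneity and selection are both finite dimensional, they enter the moments of the outcome with different degrees. For generic parameters, and under an unconditional nonsingularity condition, this difference identifies treatment effects with no known functions and no instrument. The number of moments takes over the role played by the number of instrument values, and $J+K$ moments are enough.

\appendix
\section{Proofs}

Put $D=J+K-1$. We regard $\Phi=\Phi_\Omega$ as a polynomial map from $\C^D$ to $\C^L$, and write $\W$ for the Zariski closure of its image. We use four standard facts.

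\begin{enumerate}
\item[(F1)] Let a polynomial map on $\C^D$ have components of degree at most $e$. The closure of its image is irreducible, has dimension at most $D$, and is the common zero set of polynomials of degree at most $e^D$. Indeed, B\'ezout's inequality bounds its degree by $e^D$, and a variety is cut out by polynomials of degree at most its own (Heintz, 1983, Theorem 1 and Proposition 3).
\item[(F2)] If the fiber of a polynomial map on $\C^D$ is a single point at each point of a Zariski dense subset of $\C^D$, then the map is birational onto the closure of its image (Harris, 1992, Proposition 7.16).
\item[(F3)] A local ring contained in a field is dominated by a valuation ring of that field. A regular function on an irreducible projective variety is constant. The image of a projective variety under a morphism is closed. (Hartshorne, 1977, I.6.1A, I.3.4 and II.4.9.)
\item[(F4)] A semialgebraic set whose projection on a block of coordinates has finite fibers is a finite union of graphs of semialgebraic maps of those coordinates (Bochnak, Coste and Roy, 1998, Section 2.3).
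\end{enumerate}

Assumption \ref{a2} is used in the following form.

\begin{enumerate}
\item[(N)] If a complex polynomial in $(t,u)$ is homogeneous in $t$, has degree at most $r$ in each of $t$ and $u$, and vanishes at $\theta(X,V)$ with probability one, then it is zero.
\end{enumerate}
To see this, multiply by a power of $t_1$ and homogenize with $c_1$ to reach degree $r$ in each vector, and then take real and imaginary parts.

\subsection{Proof of Theorem \ref{t1}}

The proof rests on three lemmas. The first is a dimension count of the kind used in embedding theorems. We call a property of $\Omega$ \emph{generic} if it holds outside a proper algebraic subset of the complex arrays. The real points of such a subset form a Lebesgue null set.

\begin{lem}\label{l1}
(i) Condition (a) is generic, for any $L$. (ii) If $L\ge D+1$ and $\theta$ is fixed with $t\ne0$, then generically $\Phi^{-1}(\Phi(\theta))=\{\theta\}$. (iii) If $L\ge2D+1$, regularity is generic.
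\end{lem}

\begin{proof}
Suppose each point of a constructible set of dimension $e$ imposes more than $e$ independent linear equations on $\Omega$, with coefficients polynomial in the point. The solution pairs then have smaller dimension than the space of arrays. So a generic $\Omega$ solves the equations for no point. We apply this observation repeatedly.

For $\ell\ge1$, the linear functional $\Omega\mapsto\varphi_\ell(t,c)$ is represented by $c\otimes t^\ell$, where $t^\ell$ is the symmetric power. It is nonzero if $t$ and $c$ are. Different orders $\ell$ involve different coordinates of $\Omega$.

(i) Up to scale, the pairs $(t,c)$ have dimension $D-1$. The vanishing of $D$ forms with positive indices imposes $D$ independent equations. If one of the $D$ indices is zero, then $c_1=0$. Such pairs have dimension $D-2$, or do not exist, and $D-1$ equations remain.

(ii) Take $\tilde\theta\ne\theta$, with $c=(1,u')'$ and $\tilde c=(1,\tilde u')'$. The equation $\Phi(\tilde\theta)=\Phi(\theta)$ imposes $L>D$ independent equations, unless $\tilde c\otimes\tilde t^{\,\ell}=c\otimes t^\ell$ for some $\ell\ge1$. In that exceptional case $\tilde c=c$ and $\tilde t=\zeta t$ for a root of unity $\zeta\ne1$. The first equation then gives $\varphi_1(t,c)=0$, which fails generically.

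(iii) Assume (a). For (b), let both points vary in the argument for (ii). The pairs have dimension $2D<L$. In the exceptional case $\varphi_\ell(t,c)=0$ whenever $\zeta^\ell\ne1$. This covers at least half of $1,\dots,L$, contrary to (a).

For (c), let $(\xi,\gamma)\ne0$ be in the kernel of the Jacobian at $(t,c)$. By homogeneity we may normalize the scales of $t$, of $c$ and of $(\xi,\gamma)$, leaving dimension $2D-1<L$. The $\ell$th equation is represented by $\ell\,c\otimes t^{\ell-1}\xi+\gamma\otimes t^\ell$. This is nonzero unless $\xi=st$ and $\gamma=-\ell sc$ for some $s\ne0$. In that case the derivative of $\varphi_k$ is $s(k-\ell)\varphi_k(t,c)$. So $\varphi_k(t,c)=0$ for all $k\ne\ell$, again contrary to (a).
\end{proof}

The second lemma expresses the difference in degree. The order of vanishing of the $\ell$th moment is, with few exceptions, an affine function of $\ell$. Its slope comes from the treatment and its intercept from selection.

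\begin{lem}\label{l2}
Let $\nu$ be a valuation on a field $\F\supset\C$ that is trivial on $\C$. Let $t\in\F^J$ and $c\in\F^K$ be nonzero, and put $a=\min_j\nu(t_j)$ and $b=\min_k\nu(c_k)$. If (a) holds, then
\[
\nu(\varphi_\ell(t,c))=\ell a+b
\]
for all but at most $D-1$ indices $\ell\in\{0,\dots,L\}$.
\end{lem}

\begin{proof}
Divide $t$ and $c$ by coordinates of least valuation. By homogeneity it suffices to treat the resulting case, in which $a=b=0$ and $t_j=c_k=1$ for some $j$ and $k$. The equality fails exactly when $\varphi_\ell$ vanishes at the images of $t$ and $c$ in the residue field. By (a), any $D$ of the forms have no common complex zero with $t_j=c_k=1$. By the Nullstellensatz, these forms together with $t_j-1$ and $c_k-1$ generate the unit ideal. Hence they have no such zero in the residue field, which contains $\C$.
\end{proof}

\begin{lem}\label{l3}
Let $L\ge D+1$ and let Assumption \ref{a2} hold with $r=(L+1)^{D+1}$. Suppose (a) holds and $\Phi$ is birational onto $\W$. Let $\bar\Omega$ be any real array with $\bar J+\bar K\le J+K$ such that $\Phi(\theta(X,V))\in\bar\W$ with probability one. Then $\bar J=J$, $\bar K=K$, and $\bar\varphi_\ell(t,c)=\varphi_\ell(At,Bc)$ for $0\le\ell\le L$ and some real invertible $A$ and $B$.
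\end{lem}

\begin{proof}
\emph{Step 1: $\bar\W=\W$.} By (F1), $\bar\W$ is cut out by polynomials $H$ of degree at most $(L+1)^D$. It is invariant under multiplying the $\ell$th coordinate by $\lambda^\ell$, for $\lambda\ne0$. So we may take each $H$ to be homogeneous for the weights $1,\dots,L$. Then $H\circ\Phi$ is homogeneous in $t$, has degree at most $r$, and vanishes at $\theta(X,V)$. By (N) it is zero, and so $\W\subset\bar\W$. Since $\dim\W=D$ and $\bar\W$ is irreducible of dimension at most $D$, the two are equal.

\emph{Step 2: a rational change of variables.} Let $(t,u)$ now be the variables of the alternative model, and $\F=\C(t,u)$. The rational map $\Phi^{-1}\circ\bar\Phi$ is dominant. It gives $\tau\in\F^J$ and $\gamma\in\F^K$, with $\tau\ne0$ and $\gamma_1=1$, such that
\begin{equation}\label{key}
\varphi_\ell(\tau,\gamma)=\bar\varphi_\ell(t,(1,u')'),\qquad 0\le\ell\le L.
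\end{equation}
Because $\Phi$ is generically one-to-one, $\tau$ is homogeneous of degree one in $t$, $\gamma$ is homogeneous of degree zero in $t$, and both commute with complex conjugation.

For a valuation $\nu$ of $\F$ that is trivial on $\C$, define $a$ and $b$ from $\tau$ and $\gamma$ as in Lemma \ref{l2}. Then $b\le0$, since $\gamma_1=1$. The equality in that lemma holds for at least $L+1-(D-1)\ge3$ indices. Hence
\begin{equation}\label{val}
\ell a+b=\nu\big(\bar\varphi_\ell(t,(1,u')')\big)\quad\text{for some }\ell\ge2 .
\end{equation}

\emph{Step 3: $\tau$ is linear.} First let $\nu$ be the order of vanishing along any irreducible polynomial. The right side of \eqref{val} is nonnegative, so $a\ge0$. Thus $\tau$ is polynomial, and by homogeneity $\tau=A(u)t$.

Next let $\nu(f/g)=\deg_ug-\deg_uf$. The right side of \eqref{val} is at least $-1$, so $a\ge-1/2$. As $a$ is an integer, $A$ does not depend on $u$. For this valuation we then have $a=0$ and $b\ge-1$. By dominance, $A$ has rank $J$.

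\emph{Step 4: $\gamma$ is affine.} Since $J\ge2$, the entries of $At$ have no common factor. So $a=0$ along every irreducible polynomial, and \eqref{val} gives $b\ge0$. Thus $\gamma$ is polynomial. It does not depend on $t$, by homogeneity, and it has degree at most one in $u$, by Step 3. Hence $\gamma=B(1,u')'$, and $B$ has rank $K$ by dominance.

It follows that $\bar J\ge J$ and $\bar K\ge K$, so both are equalities. Equation \eqref{key} extends to all $c$ by linearity.
\end{proof}

To prove the theorem, consider the real pairs $(\Omega,\theta)$ with $t\ne0$ for which the complex fiber $\Phi^{-1}(\Phi(\theta))$ has a second point. They form a Borel set, being the real points of a constructible set. By Lemma \ref{l1}(ii), its section at each $\theta$ is null. Apply Fubini's theorem twice, once with Lebesgue measure for $\theta$ and once with the distribution of $\theta(X,V)$. For almost every $\Omega$, the fiber is then a single point at almost every real $\theta$, and at $\theta(X,V)$ with probability one. The first property makes $\Phi$ birational, by (F2). Condition (a) holds for almost every $\Omega$ by Lemma \ref{l1}(i).

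For such $\Omega$, Lemma \ref{l3} applies to any alternative model in the theorem. It gives the last equality in \eqref{equiv}, whose case $\ell=0$ says $e_1'B=e_1'$. Therefore
\[
\varphi_\ell(p(X),q(V))=\varphi_\ell(A\bar p(X),B\bar q(V)),\qquad 0\le\ell\le L,
\]
and uniqueness of the fiber gives the other two equalities. If $\Omega$ is regular, (b) supplies both birationality and this last step, since $A\bar p(X)\ne0$. Finally, \eqref{asf} and \eqref{equiv} give $\bar\mu(X)=\mu(X)$ with probability one. \qed

\subsection{Proof of Corollary \ref{c1}}

Take $A$ and $B$ from Theorem \ref{t1}. For every $\ell$, the form $\varphi_\ell(t,c)-\bar\varphi_\ell(A^{-1}t,B^{-1}c)$ vanishes at $(p(X),q(V))$, and so is zero by (N). Thus $\bar\beta$ and $A'\beta$ have the same conditional moments of all orders. The conditional moment generating function of $A'\beta$ is finite near zero with probability one, so the conditional distributions agree. The result follows from $\bar p(x)'A'\beta=p(x)'\beta$ for almost every $x$. \qed

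\subsection{Proof of Theorem \ref{t2}}

Here $D\ge3$. Let $\Psi$ consist of the first $D$ components of $\Phi$. Fix a real $\theta^*=(t^*,u^*)$ with $t^*\ne0$, where $u^*$ has positive entries with sum less than one. For each $\ell\ge1$, the gradient $d\varphi_\ell$ at $\theta^*$ can be any vector in $\R^D$ as $\Omega$ varies. To see this, take a linear form $\lambda$ with $\lambda(t^*)=1$, and use the forms $\lambda(t)^{\ell-1}t_j$ and $\lambda(t)^\ell(u_k-u_k^*)$. Since $K\ge2$, it follows that generically both
\[
\{d\varphi_1,\dots,d\varphi_D\}\quad\text{and}\quad\{d\varphi_1,\dots,d\varphi_{D-1},(\partial_t\varphi_1,0)\}
\]
are bases of $\R^D$. Choose such an $\Omega^*$ in the interior of the feasible set of Example \ref{e1}.

Let $\zeta(\theta)=(\zeta_t,\zeta_u)$ be the last column of $\nabla\Psi(\theta)^{-1}$. It is nonzero and annihilated by $d\varphi_1,\dots,d\varphi_{D-1}$. The second basis therefore gives $\varphi_1(\zeta_t(\theta^*),(1,u^{*\prime})')\ne0$. Choose a closed ball $\mathcal B$ around $\theta^*$ and an open feasible neighborhood of $\Omega^*$ so small that, for all $\Omega$ in the neighborhood and $\theta,\tilde\theta\in\mathcal B$: $t\ne0$, the class probabilities are positive, $\nabla\Psi(\theta)$ is invertible, and $\varphi_1(\zeta_t(\theta),(1,\tilde u')')\ne0$.

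Let $X$ be uniform on $[0,1]$. Define $p$ and $q$ by $\theta(x)=\theta^*+\epsilon(e^{\lambda_1x},\dots,e^{\lambda_Dx})$, with the $\lambda_i$ linearly independent over the rationals and $\epsilon>0$ so small that $\theta(x)\in\mathcal B$. The coordinates of $\theta(x)$ are algebraically independent, so Assumption \ref{a2} holds at every degree.

Fix $\Omega$ in the neighborhood. Let $g(t,u)$ be a real polynomial, homogeneous of degree $D$ in $t$ and affine in $u$, and replace $\varphi_D$ by $\varphi_D+sg$. For small $s$, the implicit function theorem and compactness give a smooth solution $\theta_s(x)$ of
\[
\Psi(\theta_s(x))+s\,g(\theta_s(x))e_D=\Psi(\theta(x)),\qquad\theta_0(x)=\theta(x).
\]
This defines a latent class model that matches $D$ moments. At $s=0$ we have $\partial_s\theta_s=-g\zeta$. As $\varphi_1$ is unchanged, the derivative of the ASF at $s=0$ is
\[
-g(\theta(x))\,\kappa(x)+p(x)'b_g,\qquad \kappa(x)=\varphi_1(\zeta_t(\theta(x)),E[q(X)]),
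\]
for a constant vector $b_g$. The function $\kappa$ is nowhere zero, because $\mathcal B$ is convex. So the functions $g(\theta(X))\kappa(X)$ span a space of dimension $K\binom{D+J-1}{D}>J$, and some of them are not linear combinations of $p(X)$. For such a $g$ the derivative is nonzero with positive probability. The ASF therefore changes with positive probability for some small $s$. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $\Pi(t)$ be the $(L+1)\times K$ matrix with rows $P_\ell(t)'$. By (a), it has rank $K$ for every complex $t\ne0$. Likewise $\bar\Pi(\bar t\,)$ has rank $\bar K$. Matching moments means that
\begin{equation}\label{match}
\Pi(p(X))q(V)=\bar\Pi(\bar p(X))\bar q(V)\quad\text{with probability one.}
\end{equation}

\emph{Step 1: irreducible pieces.} Take any event in $\sigma(X)$ of positive probability. By the descending chain condition, there is a minimal complex projective algebraic set $\Gamma$ that contains $[p(X):\bar p(X)]$ with positive probability on that event. Let $\mathcal E$ be the subevent on which it does. By minimality, $\Gamma$ is irreducible, and a homogeneous polynomial that vanishes at $(p(X),\bar p(X))$ with positive probability on $\mathcal E$ vanishes on $\Gamma$. By exhaustion, countably many such events $\mathcal E$ cover a set of probability one. Fix one of them.

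\emph{Step 2: neither $t$ nor $\bar t$ vanishes at a point of $\Gamma$.} In the same way, choose a minimal affine algebraic set that contains $(p(X),\bar p(X),q(V),\bar q(V))$ with positive probability on $\mathcal E$. It is irreducible. Let $\F$ be its function field, with coordinate functions $t,\bar t,c,\bar c$. These four vectors are nonzero, and $\varphi_\ell(t,c)=\bar\varphi_\ell(\bar t,\bar c)$ in $\F$ by \eqref{match} and minimality. A homogeneous polynomial in $(t,\bar t\,)$ is zero in $\F$ exactly when it vanishes on $\Gamma$. So $\F$ contains the function field of $\Gamma$.

Let $\nu$ be any valuation of $\F$ that is trivial on $\C$. Regularity gives $L\ge D+\bar D+1$. Applying Lemma \ref{l2} to both models, we find $\ell a+b=\ell\bar a+\bar b$ for at least two values of $\ell$. Hence $a=\bar a$.

Suppose some point of $\Gamma$ had $\bar t=0$, and so $t_j\ne0$ for some $j$. By (F3), a valuation ring of $\F$ dominates the local ring of $\Gamma$ at that point. Every ratio $\bar t_i/t_j$ then has positive valuation, so $\bar a>\nu(t_j)\ge a$, a contradiction. The case $t=0$ is symmetric.

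\emph{Step 3: the column spaces agree.} The projection $(t,\bar t\,)\mapsto t$ from the cone over $\Gamma$ has finite fibers. Otherwise the projective closure of an infinite fiber would meet $\{t=0\}$. By (F4), there are finitely many semialgebraic maps $\sigma_i$, extended by zero to $\R^J$, such that the events $\mathcal E_i=\mathcal E\cap\{\bar p(X)=\sigma_i(p(X))\}$ cover $\mathcal E$.

For real $\bar t$, let $R(\bar t\,)$ be the orthogonal projection on the orthogonal complement of the column space of $\bar\Pi(\bar t\,)$. Each row $f(t)'$ of $R(\sigma_i(t))\Pi(t)$ is semialgebraic. By \eqref{match}, $f(p(X))'q(V)=0$ on $\mathcal E_i$. As $\mathcal E_i\in\sigma(X)$, Assumption \ref{a3}(ii) gives $f(p(X))=0$ almost surely on $\mathcal E_i$. Thus the column space of $\Pi(p(X))$ lies in that of $\bar\Pi(\bar p(X))$ almost surely on $\mathcal E$. By symmetry the spaces are equal, and $\bar K=K$.

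\emph{Step 4: the change of basis is constant on $\mathcal E$.} The minors of order $K+1$ of $[\Pi(t),\bar\Pi(\bar t\,)]$ are homogeneous in $(t,\bar t\,)$, because row $\ell$ has degree $\ell$. They vanish on $\Gamma$ by Steps 1 and 3. By Step 2, both blocks have rank $K$ at every point of $\Gamma$. So at each point there is a unique invertible $B$ with
\begin{equation}\label{basis}
\bar\Pi(\bar t\,)=\Pi(t)B .
\end{equation}
By Cramer's rule, the entries of $B$ are locally ratios of forms of equal degree with nonvanishing denominators. They are regular functions on $\Gamma$, and hence constant by (F3). They are real because $\Gamma$ has real points. Row zero of \eqref{basis} gives $e_1'B=e_1'$.

\emph{Step 5: the same matrix serves every piece.} Take two pieces, with varieties $\Gamma_1,\Gamma_2$ and matrices $B_1,B_2$. By Step 2 and (F3), the image of each $\Gamma_i$ under $[t:\bar t\,]\mapsto[\bar t\,]$ is closed. It contains $[\bar p(X)]$ with positive probability, and so with probability one by Assumption \ref{a3}(i). The two images therefore meet. So there are nonzero $t^{(1)},t^{(2)},\bar t$ with
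\[
\Pi(t^{(1)})B_1=\bar\Pi(\bar t\,)=\Pi(t^{(2)})B_2 .
\]
For every $c$ with $c_1=1$, condition (b) gives $B_1c=B_2c$. Hence $B_1=B_2$.

Now \eqref{match} and \eqref{basis} give $q(V)=B\bar q(V)$ with probability one. For almost every $x$ it follows that $\bar\Pi(\bar p(x))\bar q(V)=\Pi(p(x))q(V)$. These are the conditional moments of $Y(x)$ in the two models.

For $\ell>L$, apply Assumption \ref{a3}(ii) on each $\mathcal E_i$ to $f(t)'=P_\ell(t)'-\bar P_\ell(\sigma_i(t))'B^{-1}$. Matching the $\ell$th moment gives $f(p(X))'q(V)=0$ there, so $f(p(X))=0$. All conditional moments of $Y(x)$ then agree for almost every $x$, and the exponential moment implies that they determine its distribution. \qed

\subsection{Proof of Theorem \ref{t4}}

Let $M=\dim w_r$. The components of $w_r(x,v)$ are products from two linearly independent families, so they are linearly independent on $(0,1)^2$. Hence
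\[
\Delta=\det[w_r(x_1,v_1),\dots,w_r(x_M,v_M)]
\]
is a nonzero analytic function on $(0,1)^{2M}$, and is nonzero on an open dense set. The support of $(X,V)$ is the union of the graphs of the $F_{X|Z}(\cdot\mid z)$. By continuity, Assumption \ref{a2} holds exactly when $\Delta\ne0$ at some $M$ interior points of these graphs. This property survives small uniform changes in the first stage, which proves openness.

For density, take $M$ distinct interior points on one graph and move them slightly so that $\Delta\ne0$. They remain ordered in both coordinates. Composing that distribution function on each side with a piecewise linear homeomorphism close to the identity makes its graph pass through the new points. \qed

\subsection{Proof of Theorem \ref{t5}}

The main step is a stability bound. Let $\Lambda$ be the distribution of $\theta(X,V)$, and let $\|\cdot\|_2$ be the root mean square norm.

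\begin{lem}\label{l4}
Under the conditions of Theorem \ref{t5}, there are a constant $C$ and a weak neighborhood $\mathcal U$ of $\Lambda$ with the following property. For any $\bar\Omega\in\mathcal O$ and any random pair $(\theta,\bar\theta)$ in $\Theta^2$ for which the distribution of $\theta$ is in $\mathcal U$,
\begin{equation}\label{stab}
\|\bar\varphi_1(\bar t,E[\bar c])-\varphi_1(t,E[c])\|_2\le C\|\Phi_{\bar\Omega}(\bar\theta)-\Phi(\theta)\|_2,
\end{equation}
where $c=(1,u')'$ and $\bar c=(1,\bar u')'$.
\end{lem}

\begin{proof}
Suppose not. Then there are $\Omega_k\in\mathcal O$ and pairs $(\theta_k,\bar\theta_k)$, with $\theta_k$ converging in distribution to $\Lambda$, for which the left side of \eqref{stab} exceeds $k\epsilon_k$, where $\epsilon_k=\|\Phi_{\Omega_k}(\bar\theta_k)-\Phi(\theta_k)\|_2$. The left side is bounded, so $\epsilon_k\to0$.

\emph{Step 1: normalization.} Along a subsequence, $\Omega_k\to\bar\Omega$ and the pairs converge in distribution. In the limit, $\Phi(\theta)=\Phi_{\bar\Omega}(\bar\theta)$ with $\theta\sim\Lambda$. By Lemma \ref{l3}, $\bar\Omega$ is obtained from $\Omega$ by an element of the group $G$ of real invertible pairs $(A,B)$ with $e_1'B=e_1'$. Changing the basis of $(\Omega_k,\bar\theta_k)$ by an element of $G$ leaves both sides of \eqref{stab} unchanged. So we may assume $\Omega_k\to\Omega$.

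Let $T$ be the tangent space at $\Omega$ to its orbit under $G$. It consists of the arrays whose forms are the derivatives of $\varphi_\ell(t,c)$ in a direction $(At,Bc)$, with $A$ and $B$ real and $e_1'B=0$. The map $(g,h)\mapsto g\cdot(\Omega+h)$ on $G\times T^\perp$ has surjective derivative at the identity and $h=0$. After further changes of basis that tend to the identity, we may therefore assume $h_k=\Omega_k-\Omega\in T^\perp$ and $h_k\to0$. All $\bar\theta_k$ remain in one compact subset of $\{t\ne0\}$.

\emph{Step 2: a limiting direction.} By (b) and (c), $\Phi$ is an injective immersion on $\{t\ne0\}$, so its restriction to a compact set has a Lipschitz inverse. Also $\Phi_{\Omega_k}=\Phi+\Phi_{h_k}$. Hence
\[
\|\bar\theta_k-\theta_k\|_2=O(\epsilon_k+\|h_k\|).
\]
The left side of \eqref{stab} obeys the same bound. As it exceeds $k\epsilon_k$, we have $h_k\ne0$ for large $k$ and $\epsilon_k=o(\|h_k\|)$. Pass to a subsequence on which $h_k/\|h_k\|$ tends to a unit vector $h\in T^\perp$.

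Let $R(\theta)$ be the orthogonal projection on the orthogonal complement of the column space of $\nabla\Phi(\theta)$. It is continuous on $\Theta$. A Taylor expansion gives
\[
E\|R(\theta_k)\Phi_{h_k}(\theta_k)\|\le\epsilon_k+O\big((\epsilon_k+\|h_k\|)^2\big)=o(\|h_k\|).
\]
Thus $R(\theta)\Phi_h(\theta)=0$ for $\Lambda$-almost every $\theta$, and the minors of order $D+1$ of $[\nabla\Phi,\Phi_h]$ vanish there. They are homogeneous in $t$, and have degree at most $(D+1)L\le r$ in each of $t$ and $u$. By (N), they vanish identically.

\emph{Step 3: the direction lies in $T$.} By (c), $\nabla\Phi$ has full column rank at every complex point with $t\ne0$. So on that set there are unique regular functions $\xi$ and $\gamma$, with $\gamma_1=0$, such that
\begin{equation}\label{tangent}
\Phi_{h,\ell}(t,u)=(1,u')\nabla P_\ell(t)\,\xi+P_\ell(t)'\gamma,\qquad 1\le\ell\le L.
\end{equation}
The set $\{t=0\}$ has codimension $J\ge2$, so $\xi$ and $\gamma$ are polynomials. By uniqueness they are real and homogeneous in $t$, of degrees one and zero. Thus $\xi=A(u)t$ and $\gamma=\gamma(u)$.

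Let $e=\max\{1+\deg A,\deg\gamma\}$, and suppose $e\ge2$. Write $A_{[e-1]}$ and $\gamma_{[e]}$ for the homogeneous parts of the indicated degrees. The left side of \eqref{tangent} is affine in $u$, so the terms of degree $e$ give
\[
(0,u')\nabla P_\ell(t)A_{[e-1]}(u)t+P_\ell(t)'\gamma_{[e]}(u)=0 .
\]
This also holds for $\ell=0$. Condition (c), at $c=(0,u')'$, forces $A_{[e-1]}(u)t=0$ and $\gamma_{[e]}(u)=0$ for all nonzero $t$ and $u$. This contradicts the definition of $e$. Hence $A$ is constant and $\gamma$ is affine, so $h\in T$. But $h$ is a unit vector in $T^\perp$, a contradiction.
\end{proof}

With probability approaching one, the empirical distribution of $\theta(X_i,V_i)$ lies in $\mathcal U$. The true values are feasible in the minimization, so the triangle inequality gives $n^{-1}\sum_i\|\Phi_{\hat\Omega}(\hat\theta_i)-m_i\|^2\le4\delta_n^2$. Lemma \ref{l4}, applied to the empirical distribution of the pairs $(\theta(X_i,V_i),\hat\theta_i)$, yields
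\[
n^{-1}\sum_i\Big\{\hat\mu_i-\varphi_1\Big(p(X_i),n^{-1}\textstyle\sum_jq(V_j)\Big)\Big\}^2\le4C^2\delta_n^2 .
\]
The result follows because $p(X)$ is bounded and $n^{-1}\sum_jq(V_j)-E[q(V)]=O_p(n^{-1/2})$. \qed

\end{document}
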